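# What You See and What You Get: A Best of Both Worlds Bandit Algorithm Robust to $\varepsilon$-Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $\varepsilon$-contaminated stochastic bandit problem of Niss and Tewari, an adversary who knows all past and future rewards may replace up to an $\varepsilon$ fraction of the rewards observed so far from each action. We ask whether an algorithm can withstand this adversary while keeping a no-regret guarantee for arbitrary reward sequences. For rewards in $[0,1]$, we show that it can. Our algorithm is told only the number of actions $K$ and the horizon $T$. Its adversarial pseudo-regret is $O(\sqrt{KT}\log^{3/2}T)$. Under $\varepsilon$-contamination, it plays every action whose gap $\Delta_a$ exceeds an absolute constant times $\varepsilon$ only $O(\log T/\Delta_a^2)$ times. Its uncontaminated regret is therefore $O(\sqrt{KT\log T}+\varepsilon T)$, and it is logarithmic when $\varepsilon$ is small relative to the gaps. In contrast, any positive contamination rate can make Tsallis-INF play an action with gap $1/2$ in nearly every round. We also show that every no-regret algorithm must give up a factor of two in the contamination it tolerates, compared with UCB.

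## 1 INTRODUCTION

We study stochastic bandits in which the observed reward is sometimes not the true one. Niss and Tewari (2019), motivated by careless ratings in educational experiments, model this with an adversary who controls an $\varepsilon$ fraction of the observations from each action. They give a robust UCB algorithm, crUCB, and measure its regret on the true rewards.

Their experiments expose a conflict. Under scattered contamination, crUCB beats adversarial and "best of both worlds" algorithms. Under an initial burst of contamination, which their model excludes, every method does badly, and it is the best of both worlds algorithms that begin to recover. Niss and Tewari observe that the uncontaminated regret of those algorithms had not been analysed. A practitioner who is unsure of the contamination model is left to choose between two protections.

There is reason to think that this choice is forced. The adversary can leave the best action untouched for a while, saving its allowance, and then make that action look useless. UCB keeps playing the action until the allowance is spent. A no-regret algorithm cannot simply do the same, because the change might be real. Yet if it stops playing the action, the allowance is never spent.

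We prove that one algorithm can have both protections. Our results are as follows.

**One algorithm for both models.** The algorithm crBOB has adversarial pseudo-regret $O(\sqrt{KT}\log^{3/2}T)$. Under contamination at an unknown rate $\varepsilon$, it plays each action with $\Delta_a\ge C_0\varepsilon$ only $O(\log T/\Delta_a^2)$ times. The constant $C_0$ is absolute, and nothing is assumed about the other gaps (Theorems 2 and 3).

**The standard algorithm fails.** Tsallis-INF has linear uncontaminated regret for every $\varepsilon>0$, even with two actions and deterministic rewards (Theorem 4).

**A constant factor must be lost.** UCB avoids all actions with gap above $2\varepsilon$. No algorithm with sublinear adversarial regret can have a threshold below $4\varepsilon$ (Theorem 5).

## 2 PROBLEM SETTING

We define the contamination model and the two performance measures.

**Notation.** We assume $2\le K\le T$ and $T\ge3$, and write
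$$L=\log T,\qquad V=\sqrt{KTL}.$$
In round $t$ the learner plays $A_t\in[K]$ and observes $X_t$. The number of plays of $a$ through round $t$ is $N_a(t)$. The *record* of $a$ is the sequence $x_a(1),x_a(2),\dots$ of rewards observed from it. In our upper bounds, $O(\cdot)$ hides only absolute constants.

### 2.1 $\varepsilon$-CONTAMINATED STOCHASTIC BANDITS

Each action has i.i.d. true rewards $r_a(1),r_a(2),\dots\in[0,1]$, with mean $\mu_a$ and gap $\Delta_a=\max_{a'}\mu_{a'}-\mu_a$. We index rewards by play count, as in the constraint of Niss and Tewari. On the $i$-th play of $a$, the adversary chooses $x_a(i)$ knowing the history, the current action and all true rewards. It must satisfy
$$\sum_{i=1}^n\mathbb I\{x_a(i)\ne r_a(i)\}\le\varepsilon n\qquad\text{for all }a\text{ and all }n\le N_a(T).\tag{2.1}$$
Contaminated values may be unbounded. The learner projects them onto $[0,1]$, so we take $x_a(i)\in[0,1]$.

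Our upper bounds use only the weaker condition
$$\sum_{i=1}^n|x_a(i)-r_a(i)|\le\varepsilon n+\sqrt{2nL}\qquad\text{for all }a\text{ and all }n\le N_a(T).\tag{2.2}$$
By Hoeffding's inequality, an adversary who contaminates each play independently with probability $\varepsilon$ satisfies (2.2) with probability at least $1-1/T$.

### 2.2 NOTIONS OF REGRET

In the contaminated model we use the *uncontaminated regret*
$$\bar R_T=\sum_a\Delta_a\,\mathbb E N_a(T).$$
In the adversarial model, the environment chooses $y_t\in[0,1]^K$ using the past and its own randomness, and $X_t=y_t(A_t)$. There we use the pseudo-regret
$$R_T^{\rm adv}=\max_a\mathbb E\sum_{t=1}^T\big(y_t(a)-X_t\big).$$

A contaminating adversary is an adversarial environment in which $y_t(a)$ is the value it would show if $a$ were played. However, it pays nothing for values it never shows. A bound on $R_T^{\rm adv}$ therefore does not control $\bar R_T$.

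## 3 RELATED WORK

We first review results for each model and then credit the tools we use.

### 3.1 ADVERSARIAL BANDITS

EXP3 has pseudo-regret $O(\sqrt{KT\log K})$, and order $\sqrt{KT}$ is unavoidable (Auer et al., 2002). Ma and Zhou (2023) steer any no-regret algorithm to a target action at sublinear cost. Like the attacks of Jun et al. (2018) on stochastic algorithms, theirs may alter every observation of an action, which (2.1) forbids. The last step of our attack on Tsallis-INF uses their argument.

### 3.2 BEST OF BOTH WORLDS

Bubeck and Slivkins (2012) and Auer and Chiang (2016) eliminate actions, test for stochasticity, and switch to an adversarial algorithm when a test fails. These are the closest algorithms to ours. Our monitor adapts Auer and Chiang's idea of halving and doubling the sampling rate of an eliminated action, with negative regret paying for late detection. A single switch does not meet our goal, because small contamination can trigger it when the top actions are nearly tied.

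Tsallis-INF has optimal regret orders in the stochastic and adversarial models (Zimmert and Seldin, 2021). Its bounds under corruption grow with the total corruption, including that of unplayed actions (see also Masoudian and Seldin, 2021). Seldin and Slivkins (2014) allow a constant contamination rate, but the contaminated pairs of round and action are fixed before play.

### 3.3 CONTAMINATION ROBUST BANDITS

The crUCB algorithm takes an upper bound on $\varepsilon$ as input. Altschuler et al. (2019), Basu et al. (2022) and Agrawal et al. (2024) study contamination at random times. None of these works gives an adversarial guarantee.

Other work bounds the total corruption, chosen either before the action (Lykouris et al., 2018; Gupta et al., 2019) or after it (Wang et al., 2024). Under (2.1) that total can be linear in $T$. To our knowledge, no earlier algorithm was shown to have both sublinear adversarial regret and sublinear uncontaminated regret under (2.1), even for two actions and a fixed $\varepsilon$ far below the gap.

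### 3.4 TOOLS

Our test statistic is a form of truncated variation (Łochowski, 2008). We combine groups of actions with a log-barrier master (Agarwal et al., 2017). Bonuses offset the cost of importance weighting, as in Foster et al. (2020) and Dann et al. (2023). Choosing probabilities so that a weighted sum of regrets vanishes goes back to Blackwell (1956). The main new ingredient is the system of scores and probabilities in Algorithm 3.

## 4 MAIN RESULTS

We begin with a concentration bound that survives contamination. We then present the algorithm, which uses this bound as a test, and its guarantees.

### 4.1 REGULAR RECORDS

For $k\ge0$ define
$$g_k=10^{-k},\qquad h_k=g_k/1000,\qquad c_k=8/h_k,\qquad n_k=\lceil8c_k^2L\rceil.$$
A sequence $x(1),\dots,x(n)$ is *$k$-regular about $m$* if, for every $J$ and all disjoint intervals $I_1,\dots,I_J\subseteq[n]$,
$$\sum_{j=1}^J\Big|\sum_{i\in I_j}(x(i)-m)\Big|\le h_kn+c_kJ.\tag{4.1}$$

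**Theorem 1 (Interval concentration).** *Under (2.2), the following holds with probability at least $1-1/T$, simultaneously for all $a$, all $k\ge1$ with $\varepsilon\le h_k/16$, and all $n,n'\in[n_k,N_a(T)]$. The mean $m$ of the first $n'$ observations of $a$ satisfies $|m-\mu_a|\le h_k/2$, and the first $n$ observations are $k$-regular about $m$.*

We need uniformity over intervals because the adversary knows the future. It can correlate the learner's weights with rewards not yet observed, so weighted noise need not be a martingale.

### 4.2 CONTAMINATION ROBUST BEST OF BOTH WORLDS

The algorithm first runs *epochs* $1,2,\dots$, which shrink a pool of actions. After a failed test it runs *stages* in decreasing order, which enlarge the pool again. Epochs and stages are both called *blocks*. Each action outside the pool is sampled occasionally by a *monitor*.

> **Algorithm 1: crBOB.** Input: $K$ and $T$.
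>
> Set $\mathcal A_0=\mathcal A_1=[K]$ and start epoch 1. The pool in epoch $k$ or stage $k$ is $\mathcal A_k$. Records are tested as follows.
>
> - In epoch $k\ge2$, each pool action must be $(k-1)$-regular about $m_{k-1}(a)$.
> - In stage $k\ge1$, each pool action must be $k$-regular about $m_k(a)$.
> - An action outside the pool that was dropped in epoch $j$ must be $j$-regular about $m_j(a)$.
>
> Until $T$ rounds have been played, repeatedly perform the first applicable step.
>
> 1. **Alarm.** If a test fails in epoch $k$ or stage $k$, move to stage $k-1$. Do the same in epoch $k$ if a pool action has been played more than $3n_k$ times in that epoch.
> 2. **Close.** In epoch $k$, suppose every pool action has been played at least $n_k$ times in that epoch. Let $m_k(a)$ be the mean of the record of $a$, and set
> $$b_k=\max_{a\in\mathcal A_k}m_k(a),\qquad\mathcal A_{k+1}=\{a\in\mathcal A_k:m_k(a)\ge b_k-g_k\}.$$
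> Drop the other pool actions, start their monitors, and begin epoch $k+1$.
> 3. **Play.** Choose each action $a$ outside the pool with probability $q_t(a)$, given by Algorithm 2. With the remaining probability, draw from a distribution $p_t$ on the pool. It is uniform in epochs and is given by Algorithm 3 in stages $k\ge1$. Stage 0 runs EXP3 afresh with learning rate $\sqrt{L/(KT)}$.

Write $Q_t=\sum_aq_t(a)$ and $\omega_t=1/(1-Q_t)$. Inequality (A.1) below shows that $Q_t\le1/2$ always.

> **Algorithm 2: Monitor for an action $a$ dropped in epoch $j$.**
>
> Set $\theta_a=m_j(a)+g_j/4$, $H=4c_j$, $\bar q_a=c_jL/V$ and $s=0$. While $a$ is outside the pool, use $q_t(a)=2^{-s}\bar q_a$.
>
> Divide the monitor's plays into *runs*, adding up $\theta_a-X_t$ within the current run.
>
> - If the sum is at least $2H+2$, the run ends *upward* and $s\leftarrow s+1$.
> - If the sum is at most $-H$, the run ends *downward* and $s\leftarrow\max(s-1,0)$.
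>
> If $s$ reaches $\lceil\log_2T\rceil$, the monitor *retires* and uses $q_t(a)=0$ thereafter.

> **Algorithm 3: Stage $k\ge1$.**
>
> Omit the subscript $k$ from $g,h,c,m,b$, and let $\kappa=|\mathcal A_k|$. Split the pool into three groups:
> $$U=\{\text{one maximizer of }m\},\qquad M=\mathcal A_{k+1}\setminus U,\qquad D=\mathcal A_k\setminus\mathcal A_{k+1}.$$
> Set $\theta=b-g/2$, $B=5\kappa c$, $\eta=\sqrt{L/(\kappa T)}$ and $\rho=10^{-6}\eta$. Let $w$ be uniform on $\{0,U,M,D\}$. An empty group is left out, and its weight and probability are zero. Play in batches as follows.
>
> 1. Put $W=w_U+w_M+w_D$. Set $\psi=1$ if $w_D/W\ge1/50$, set $\psi=0$ if $w_D/W\le1/100$, and otherwise leave $\psi$ unchanged. With $\sigma=w_U+\psi w_0$, define
> $$P_M=\frac{w_M}{W},\quad P_D=\frac{w_D}{W+\sigma},\quad P_U=1-P_M-P_D,\quad\frac1\varphi=\frac{w_U}{\sigma}+\frac{w_U+w_D}{W}.$$
> 2. For $a$ in group $G$, use $p_t(a)=P_Gv_t(a)$. Here $v_t(a)\propto\exp(-\eta\sum_s\hat\ell_s(a))$ is normalized within $G$, the sum is over earlier rounds of the stage, and
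> $$\hat\ell_s(a)=\omega_s(1-X_s)\mathbb I\{A_s=a\}/p_s(a).$$
> 3. Over the set $I$ of rounds in the current batch, maintain
> $$S_G=\sum_{t\in I}\omega_t\mathbb I\{A_t\in G\}(X_t-\theta),\qquad S=S_U+S_M+S_D.$$
> End the batch when $|I|=\kappa/g^2$, when some $|S_G|\ge B$, or when the stage ends.
> 4. Compute the scores
> $$\begin{aligned}u_U&=S_U/P_U-S-S_D,&u_M&=(S_M+\eta\kappa|I|)/P_M-S,\\u_0&=-\psi S_D,&u_D&=(S_D+\eta\kappa|I|)/P_D-S+\varphi S_U.\end{aligned}$$
> Update $1/w_i\leftarrow1/w_i-\rho(u_i-\lambda)$, where $\lambda$ is the unique number that makes the new weights positive with sum one.

We now state the guarantees, with $C_0=4\cdot10^6$. Neither $\varepsilon$ nor the type of environment is an input to the algorithm.

**Theorem 2 (crBOB under contamination).** *Under (2.2), with probability at least $1-2/T$, every suboptimal action with $\Delta_a\ge C_0\varepsilon$ satisfies*
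$$N_a(T)=O\!\left(\frac{\log T}{\Delta_a^2}\right).$$

**Corollary 1 (crBOB uncontaminated regret).** *Under (2.2),*
$$\bar R_T\le O\Big(\sum_{a:\Delta_a>C_0\varepsilon}\frac{\log T}{\Delta_a}\Big)+T\max_{a:\Delta_a\le C_0\varepsilon}\Delta_a+2,\qquad\bar R_T=O\big(\sqrt{KT\log T}+\varepsilon T\big).$$

**Theorem 3 (crBOB adversarial regret).** *In every adversarial environment,*
$$R_T^{\rm adv}=O\big(\sqrt{KT}\log^{3/2}T\big).$$

**Corollary 2 (Front cluster attack).** *Drop (2.2). Suppose an adversary who does not see future rewards controls the first $\tau$ rounds, and all later rounds are uncontaminated. Then $\bar R_T\le2\tau+O(\sqrt{KT}\log^{3/2}T)$.*

*Proof sketch.* Theorem 2 holds because tests at scales well above $\varepsilon$ never fail. The difficulty in Theorem 3 is to compete with actions outside the pool. Competing with the pool alone could leave the learner at the level of the worst pool action, and an outside action might beat that level.

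Algorithm 3 prevents this. Regularity keeps $U$ above $\theta$ and $D$ below it, on average over their plays. The terms $\varphi S_U$ and $-S_D$ therefore require the learner to gain a lead over $D$ when it plays $U$, and a lead over $U$ when it plays $D$. The score $u_0$ requires it to use $D$ sparingly. These requirements can be met together because all three sums $S_G$ cancel in $\langle w,u\rangle$.

Up to lower order terms, the learner's average reward in stage $k$ is then within $2g_k$ of $b_k$. Outside actions are about $10g_k$ or more below $b_k$, so their monitors suffice. Full proofs are in Appendix A. ∎

**Remark.** The order $\log T/\Delta_a^2$ cannot be improved in general, even without contamination (Lai and Robbins, 1985). Regret of order $\varepsilon T$ is also unavoidable (Niss and Tewari, 2019, Appendix B). For bounded rewards, UCB1 already has a guarantee like Theorem 2 under (2.1), since contamination moves each empirical mean by at most $\varepsilon$. The content of our result is that Theorems 2 and 3 hold for the same algorithm.

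## 5 ATTACKS ON NO-REGRET ALGORITHMS

We give two attacks that obey (2.1). Neither uses knowledge of future rewards.

**Tsallis-INF.** We take the version with importance-weighted losses and learning rate $2/\sqrt t$. It plays $a$ with probability $t/(\hat L_{t-1}(a)-\lambda_t)^2$, where $\hat L_{t-1}(a)$ is the cumulative loss estimate and $\lambda_t<\min_a\hat L_{t-1}(a)$ normalizes. It satisfies $R_T^{\rm adv}\le4\sqrt{KT}+1$ (Zimmert and Seldin, 2021, Theorem 1).

**Theorem 4 (Tsallis-INF is not contamination robust).** *Let actions 1 and 2 have constant true rewards $1$ and $1/2$. For every $\varepsilon\in(0,1]$, the supremum of $\mathbb EN_2(T)/T$ over adversaries satisfying (2.1) tends to $1$ as $T\to\infty$.*

**Arbitrary no-regret algorithms.** The usual analysis of UCB1 gives $O(L/(\Delta_a-2\varepsilon)^2)$ expected plays whenever $\Delta_a>2\varepsilon$. No algorithm with an adversarial guarantee can match this threshold.

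**Theorem 5 (Price of no regret).** *Let $0<\varepsilon\le1/20$ and $0<\Delta<4\varepsilon$. There is a three-action Bernoulli instance with $\Delta_3>\Delta$ and the following property. For every algorithm with worst-case $R_T^{\rm adv}=o(T)$, there are adversaries satisfying (2.1) under which $\liminf_T\mathbb EN_3(T)/T>0$.*

The proofs are in Appendices A.4 and B.

## 6 DISCUSSION

Robustness to $\varepsilon$-contamination is compatible with adversarial regret guarantees. Having both costs a constant factor in the contamination threshold and at most a polylogarithmic factor in adversarial regret. It requires no estimate of the contamination rate.

**Limitations.** Our constants are very large, and crBOB is not meant for classroom-sized experiments. We assume a known horizon and bounded true rewards, whereas crUCB also covers sub-Gaussian rewards. The adversarial bound concerns pseudo-regret. A comparable high-probability bound is incompatible with $O(\log T)$ stochastic regret (Auer and Chiang, 2016).

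Two questions remain open.

**The exact threshold.** The best constant in place of $C_0$ is finite and at least $4$. We do not know its value.

**Logarithmic factors.** One factor of $\log T$ in Theorem 3 comes from restarting in every block. An algorithm without restarts might be both simpler and sharper.

### References

- Agarwal, Luo, Neyshabur and Schapire (2017). Corralling a band of bandit algorithms. *COLT*.
- Agrawal, Mathieu, Basu and Maillard (2024). CRIMED: Lower and upper bounds on regret for bandits with unbounded stochastic corruption. *ALT*.
- Altschuler, Brunel and Malek (2019). Best arm identification for contaminated bandits. *JMLR*.
- Auer, Cesa-Bianchi, Freund and Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Auer and Chiang (2016). An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*.
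- Basu, Maillard and Mathieu (2022). Bandits corrupted by nature. arXiv:2203.03186.
- Blackwell (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*
- Bubeck and Slivkins (2012). The best of both worlds: stochastic and adversarial bandits. *COLT*.
- Dann, Wei and Zimmert (2023). A blackbox approach to best of both worlds in bandits and beyond. *COLT*.
- Foster, Gentile, Mohri and Zimmert (2020). Adapting to misspecification in contextual bandits. *NeurIPS*.
- Gupta, Koren and Talwar (2019). Better algorithms for stochastic bandits with adversarial corruptions. *COLT*.
- Jun, Li, Ma and Zhu (2018). Adversarial attacks on stochastic bandits. *NeurIPS*.
- Lai and Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*
- Łochowski (2008). Truncated variation of Brownian motion with drift. *Bull. Pol. Acad. Sci. Math.*
- Lykouris, Mirrokni and Paes Leme (2018). Stochastic bandits robust to adversarial corruptions. *STOC*.
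- Ma and Zhou (2023). Adversarial attacks on adversarial bandits. *ICLR*.
- Masoudian and Seldin (2021). Improved analysis of the Tsallis-INF algorithm in stochastically constrained adversarial bandits and stochastic bandits with adversarial corruptions. *COLT*.
- Niss and Tewari (2019). What you see may not be what you get: UCB bandit algorithms robust to $\varepsilon$-contamination. arXiv:1910.05625.
- Seldin and Slivkins (2014). One practical algorithm for both stochastic and adversarial bandits. *ICML*.
- Wang, Zuo, Liu, Lui and Hajiesmaili (2024). Stochastic bandits robust to adversarial attacks. arXiv:2408.08859.
- Zimmert and Seldin (2021). Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*.

## A Proofs

### A.1 Theorem 1

Fix $a$, $k$ and $n\in[n_k,T]$. Write $h=h_k$, $c=c_k$ and $\xi_i=r_a(i)-\mu_a$. We reflect the partial sums in $[-c/2,c/2]$. Let $e_0=0$, let $e_i$ be the projection of $e_{i-1}+\xi_i$ onto this interval, and put $o_i=e_{i-1}+\xi_i-e_i$.

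If $o_i\ne0$, then $|e_i|=c/2$ and $e_i$ has the sign of $o_i$. Hence $(e_{i-1}+\xi_i)^2\ge e_i^2+c|o_i|$ for every $i$. Summing gives
$$\sum_{i\le n}|o_i|\le\frac nc+\sum_{i\le n}\frac{2e_{i-1}\xi_i}{c}.$$
The last sum is a martingale that depends only on the true rewards, and its increments are bounded by one. By Azuma's inequality it exceeds $n/c$ with probability at most $e^{-n/(2c^2)}\le T^{-4}$. There are at most $T^3$ triples $(a,k,n)$. So with probability at least $1-1/T$, we have $\sum_{i\le n}|o_i|\le hn/4$ for all of them.

Every interval $I$ satisfies $|\sum_I\xi_i|\le c+\sum_I|o_i|$. If $\varepsilon\le h/16$ and $n\ge n_k$, the right side of (2.2) is at most $hn/8$. Therefore
$$\sum_{j=1}^J\Big|\sum_{i\in I_j}(x_a(i)-\mu_a)\Big|\le\tfrac38hn+cJ.$$
Applying this at length $n'$ to the single interval $[n']$ gives $|m-\mu_a|\le3h/8+c/n_k\le h/2$. Replacing $\mu_a$ by $m$ in the display adds at most $hn/2$, which proves (4.1). ∎

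### A.2 Theorem 3 and Corollary 2

The environment in this subsection is arbitrary. We start with four facts that hold on every sample path.

First, suppose each action $a$ in some set belongs to the pool of a closed epoch $j(a)$. Then $\sum_an_{j(a)}\le T$, and Cauchy–Schwarz gives
$$\sum_ac_{j(a)}L\le\sum_a\sqrt{Ln_{j(a)}/8}\le V/2.\tag{A.1}$$
In particular $\sum_a\bar q_a\le1/2$, so $Q_t\le1/2$ and $1\le\omega_t\le2$.

Second, all tests pass when an epoch closes. For $k\ge2$ and $a\in\mathcal A_k$, this gives
$$|m_k(a)-m_{k-1}(a)|\le h_{k-1}+c_{k-1}/n_k\le2h_{k-1}.$$
The set $\mathcal A_k$ contains a maximizer of $m_{k-1}$, so $|b_k-b_{k-1}|\le2h_{k-1}$. Thus, for closed epochs,
$$|b_k-b_j|\le3h_j\quad(k\ge j),\qquad b_k-m_k(a)\le11g_k\quad(a\in\mathcal A_k).\tag{A.2}$$

Third, an action is drawn from the pool at most $\sum_{i\le k}(3n_i+1)\le4n_k$ times in epochs $1,\dots,k$.

Fourth, one observation changes an interval sum by at most one. A record that passed its test and then gained one entry therefore satisfies (4.1) with $2c_k$ in place of $c_k$. We use this form below.

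**Lemma 1 (Monitors).** *The monitor of an action $a$ dropped in epoch $j$ makes $O(L/g_j^2)$ plays and completes $O(L)$ runs. Moreover,*
$$\mathbb E\sum_{t:\,a\text{ outside the pool}}(y_t(a)-\theta_a)\le O(V).$$

*Proof.* Omit the subscript $j$. Suppose the monitor makes $n\ge1$ plays, with $d$ downward runs and $u$ upward runs. The record then has length $N\le n+4n_j$.

The sum of $X_t-m(a)$ over a downward run is at least $H$. Regularity gives $dH\le hN+dH/2$, so $d\le2hN/H$. Also $u\le\lceil\log_2T\rceil+d$.

Each run, finished or not, contributes at most $3H$ to the sum of $\theta_a-X_t$. Applying regularity to the interval of all monitor plays,
$$gn/4-hN-H/2\le3H(u+1)\le6hN+O(HL).$$
Since $7h<g/8$, we obtain $n=O(L/g^2)$, and then $d,u=O(L)$.

Let $Z$ be the sum of $(\theta_a-X_t)/q_t(a)$ over monitor plays, and put $\Phi(s)=(2H+2)2^s/\bar q_a$. An upward run from $s$ adds at least $\Phi(s+1)-\Phi(s)$ to $Z$. A downward run from $s\ge1$ adds at least $\Phi(s-1)-\Phi(s)$. A downward run from $0$ adds at least $-(H+1)/\bar q_a$. An unfinished run adds at least $-\Phi(s)/2$. For the final value of $s$, therefore,
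$$Z\ge\Phi(s)/2-(d+2)(H+1)/\bar q_a\ge T\,\mathbb I\{\text{the monitor retires}\}-O(V).$$

Now $\mathbb EZ$ is the expected sum of $\theta_a-y_t(a)$ over rounds in which $a$ is outside the pool and its monitor has not retired. Rounds after retirement contribute at most $T$ to the sum of $y_t(a)-\theta_a$. The claim follows. ∎

For the remaining lemmas, consider a block that starts after $\tau$ rounds and has round set $\mathcal T$. Empty blocks satisfy all the bounds trivially. Let $\mathbb E_\tau$ denote expectation conditional on the history at the start of the block. Let $\kappa$ be the pool size, and put $\bar y_t=\sum_ap_t(a)y_t(a)$.

Except in epoch 1 and stage 0, write $g,h,c,m,b$ for the parameters against which the pool is tested. Their index is $k-1$ in epoch $k$, and $k$ in stage $k$. The epoch with that index has closed, so
$$8\kappa c^2L\le T,\qquad\kappa cL\le V.\tag{A.3}$$
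For a pool action $a$, and any $f_t$ determined before $A_t$ is drawn,
$$\mathbb E_\tau[f_t\omega_t\mathbb I\{A_t=a\}]=\mathbb E_\tau[f_tp_t(a)].\tag{A.4}$$

For a sequence $f$ on $\mathcal T$, extended by zero, let $\mathrm{TV}(f)=\sum_t|f_t-f_{t-1}|$. By Lemma 1, each $q_t(a)$ changes $O(L)$ times, by at most $\bar q_a$ each time. Hence $\mathrm{TV}(\omega)$ and $\mathrm{TV}(\omega Q)$ are $O(L)$.

**Lemma 2 (Weighted sums).** *Consider a block other than epoch 1 and stage 0. Let $G$ be a subset of the pool, and let $N_G$ count all plays of $G$ from round 1 to the end of the block. For every sequence with $|f_t|\le F$,*
$$\Big|\sum_{t\in\mathcal T}f_t\mathbb I\{A_t\in G\}(X_t-m(A_t))\Big|\le FhN_G+\kappa c\,\mathrm{TV}(f).$$

*Proof.* Restrict $f$ to the plays of one action, which does not increase its total variation. Write
$$f=\int_0^F\big(\mathbb I\{f>s\}-\mathbb I\{f<-s\}\big)\,ds.$$
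For each $s$, the two sets together consist of some number $J(s)$ of disjoint intervals of the record, and $\int_0^FJ(s)\,ds\le\mathrm{TV}(f)/2$. Apply (4.1) with $2c$, integrate over $s$, and sum over $G$. ∎

**Lemma 3 (Cost of monitoring).** $\ \mathbb E\sum_{t=1}^T(\bar y_t-X_t)\le O(LV)$.

*Proof.* Only blocks with actions outside the pool contribute. In such a block, the conditional mean of $\bar y_t-X_t$ is
$$Q_t(\bar y_t-b)+\sum_aq_t(a)(b-y_t(a)).$$

For the first term, use (A.4), the inequality $m(a)\le b$ on the pool, and Lemma 2 with $f=\omega Q$. Since $Q_t\le KcL/V$, the expected sum over the block is at most $16KLT/V+O(\kappa cL)=O(V)$. There are $O(L)$ possible blocks, because closing epoch $k$ requires $n_k\le T$.

The expected sum of the second term over all blocks equals the expected sum of $b-X_t$ over monitor plays. For an action dropped in epoch $j$, (A.2) gives $b\le m_j(a)+12g_j$ at each such play. By Lemma 1 and regularity, these plays contribute at most $O(L/g_j)=O(c_jL)$. Summing with (A.1) gives $O(V)$. ∎

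**Lemma 4 (Epochs).** *Set $b_0=0$. In epoch $k$ we have $g_{k-1}\mathbb E_\tau|\mathcal T|=O(V)$, and every pool action satisfies*
$$\Big|\mathbb E_\tau\sum_{t\in\mathcal T}(y_t(a)-b_{k-1})\Big|=O(V).$$
*The same bound holds with $\bar y_t$ in place of $y_t(a)$.*

*Proof.* Epoch 1 lasts at most $\min(T,4Kn_1)=O(V)$ rounds, so let $k\ge2$. Each round uses the pool with probability at least $1/2$. Thus $\mathbb E_\tau|\mathcal T|\le8\kappa n_k$, and $g\,\mathbb E_\tau|\mathcal T|=O(\kappa cL)=O(V)$.

By (A.4) and the single-action bound in the proof of Lemma 2,
$$\Big|\mathbb E_\tau\sum_{\mathcal T}(y_t(a)-m(a))\Big|\le\kappa\big(8hn_k+c\,\mathrm{TV}(\omega)\big)=O(V).$$
Finally, $0\le b-m(a)\le g$ on the pool. Averaging over the pool gives the claim for $\bar y_t$. ∎

**Lemma 5 (Master).** *In a stage $k\ge1$, we have $1/2\le\varphi\le100$ and*
$$\kappa c\,\big(\mathrm{TV}(\omega\varphi)+\mathrm{TV}(\omega\psi)\big)=O(V).$$
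*For every index $i$ of the master, $\mathbb E_\tau\sum_{\rm batches}u_i\le O(V)$.*

*Proof.* **Cancellation.** Always $1/\varphi\le2$. If $\psi=0$, then $w_U/\sigma=1$. If $\psi=1$, then $w_D/W>1/100$. This gives the range of $\varphi$.

Put $s=\sigma/(W+\sigma)$. The definitions give $WP_U=w_U+sw_D$ and $\varphi P_U=s$. The coefficients of $S_M$, $S_D$ and $S_U$ in $\langle w,u\rangle$ are, respectively,
$$\frac{w_M}{P_M}-W,\qquad\frac{w_D}{P_D}-W-w_U-\psi w_0,\qquad\frac{w_U}{P_U}-W+\varphi w_D.$$
All three are zero. Since $w_G/P_G\le2$ for each nonempty group, the remaining bonus terms give
$$\langle w,u\rangle\le4\eta\kappa|I|.\tag{A.5}$$

**Number of batches.** Let $J_G$ count the batches that end with $|S_G|\ge B$. By (A.2), $|m(a)-\theta|\le11g$ on the pool. Replacing $\theta$ by $m(A_t)$ therefore changes $S_G$ by at most $22\kappa/g\le\kappa c/2$.

Apply Lemma 2 with $f_t=\operatorname{sign}(S_G)\omega_t$ on these batches and $f_t=0$ elsewhere. Then $\mathrm{TV}(f)\le4J_G+O(L)$, so
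$$4.5\,\kappa cJ_G\le2hT+\kappa c\,(4J_G+O(L)).$$
By (A.3), $L\le g^2T/\kappa$, and hence $J_G=O(g^2T/\kappa)$. There are at most $g^2T/\kappa+1$ other batches. The total number $J$ of batches thus satisfies
$$B^2J=O(\kappa T),\qquad\rho B^2J=O(V).\tag{A.6}$$

**Size of an update.** By (A.3), $\eta B<2$ and $\eta\kappa|I|\le B$. Also $|S_G|\le B+3\le2B$. It follows that
$$\rho w_i|u_i|\le\alpha:=250\rho B<1/300.$$
Put $\zeta_i=\rho w_i(u_i-\lambda)$, so that the new weights are $w_i'=w_i/(1-\zeta_i)$. For $|\rho\lambda|\le5\alpha$ we have $|\zeta_i|\le6\alpha$, and so
$$\sum_iw_i\zeta_i\le\sum_iw_i'-1\le\sum_iw_i\zeta_i+72\alpha^2.$$
Since $\sum_iw_i^2\ge1/4$, the sum $\sum_iw_i\zeta_i$ is at least $\alpha/4$ at $\rho\lambda=-5\alpha$ and at most $-\alpha/4$ at $\rho\lambda=5\alpha$. As $72\alpha^2<\alpha/4$, the normalizing $\lambda$ lies between these two values. Therefore $|\zeta_i|$ and $|\log(w_i'/w_i)|$ are $O(\rho B)$.

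**Variation.** Between consecutive changes of $\psi$, the quantity $\log(w_D/W)$ moves by at least $\log2$. So $\psi$ changes $O(1+\rho BJ)$ times.

While $\psi$ is unchanged, each of the two ratios defining $1/\varphi$ moves by $O(\rho B)$ per batch. The same holds for $\varphi$, since $\varphi\le100$. Consequently $\mathrm{TV}(\omega\varphi)$ and $\mathrm{TV}(\omega\psi)$ are $O(L+\rho BJ)$. Multiplying by $\kappa c=B/5$ and using (A.3) and (A.6) proves the variation bound.

**Scores.** Let $\pi$ mix the point mass at $i$, with weight $1-1/T$, and the uniform distribution, with weight $1/T$. Define
$$\Gamma(w)=\sum_j(\pi_j/w_j+\log w_j).$$
Initially $\Gamma\le4$, and always $\Gamma\ge\sum_j(1+\log\pi_j)\ge-4\log(4T)$. Using $-\log(1-\zeta)\le\zeta+\zeta^2$ for $|\zeta|\le1/2$,
$$\Gamma(w')-\Gamma(w)\le-\rho\langle\pi-w,u\rangle+\sum_j\zeta_j^2.$$
Summing over batches and applying (A.5) and (A.6) gives
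$$\sum_{\rm batches}\langle\pi,u\rangle\le O(L/\rho+\rho B^2J+\eta\kappa T)=O(V).$$
By (A.4), every score has expected total at least $-O(T)$. The uniform part of $\pi$ thus contributes at least $-O(1)$ in expectation, and the bound for $u_i$ follows. ∎

**Lemma 6 (Stages).** *In a stage $k\ge1$, every pool action satisfies*
$$\mathbb E_\tau\sum_{\mathcal T}(y_t(a)-\bar y_t)\le O(V)+\frac{g\tau}{5}\,\mathbb I\{a\in D\}.\tag{A.7}$$
*Moreover,*
$$\mathbb E_\tau\sum_{\mathcal T}(b-\bar y_t)\le2g\,\mathbb E_\tau|\mathcal T|+2h\tau+O(V).\tag{A.8}$$

*Proof.* Let $n_U$ and $n_D$ count the plays of $U$ and $D$ during the stage. We have $m-\theta=g/2$ on $U$ and $m-\theta<-g/2$ on $D$. By Lemma 1 and the bound on plays in epochs, $D$ was played $O(\kappa L/g^2)$ times before the stage. This number times $h$ is $O(V)$.

Lemmas 2 and 5 now give three pathwise inequalities:
$$\sum_{\rm batches}\varphi S_U\ge\frac g4n_U-200h(\tau+n_U)-O(V)\ge-\frac{g\tau}5-O(V),\tag{A.9}$$
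$$\sum_{\rm batches}S_D\le-\frac g2n_D+2hn_D+O(V)\le O(V),\tag{A.10}$$
$$\sum_{\rm batches}u_0\ge\frac g2\sum_{\mathcal T}\omega_t\psi\,\mathbb I\{A_t\in D\}-2hn_D-O(V).\tag{A.11}$$

For $a\in U$, (A.4) shows that the left side of (A.7) equals $\mathbb E_\tau\sum(u_U+S_D)$. Lemma 5 and (A.10) bound this by $O(V)$.

For $a\in G$ with $G\in\{M,D\}$, we use the standard inequality for exponential weights with nonnegative losses:
$$\sum_{\mathcal T}\Big(\sum_{a'\in G}v_t(a')\hat\ell_t(a')-\hat\ell_t(a)\Big)\le\frac{\log\kappa}{\eta}+\frac\eta2\sum_{\mathcal T}\sum_{a'\in G}v_t(a')\hat\ell_t(a')^2.$$
The last inner sum has conditional mean at most $2\kappa/P_G$. Taking expectations and using (A.4),
$$\mathbb E_\tau\sum_{\mathcal T}(y_t(a)-\bar y_t)\le V+\mathbb E_\tau\sum_{\rm batches}\Big(\frac{S_G+\eta\kappa|I|}{P_G}-S\Big).$$
The summand is $u_M$ for $G=M$, and $u_D-\varphi S_U$ for $G=D$. Lemma 5 and (A.9) complete the proof of (A.7).

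For (A.8), let $\Pi=\mathbb E_\tau\sum_{\mathcal T}P_D$, so that $\mathbb E_\tau n_D\le\Pi$. Lemma 5 and (A.11) give
$$\mathbb E_\tau\sum_{\mathcal T}\psi P_D\le\Pi/250+O(V/g).$$
When $\psi=0$, we have $P_D\le w_D/W<1/50$. Hence $\Pi\le\mathbb E_\tau|\mathcal T|/25+O(V/g)$.

Finally, $b-m(a)$ is at most $g$ on $U\cup M$ and at most $11g$ on $D$. By (A.4) and Lemma 2 with $f=\omega$,
$$\mathbb E_\tau\sum_{\mathcal T}(b-\bar y_t)\le g\,\mathbb E_\tau|\mathcal T|+11g\Pi+2h(\tau+\mathbb E_\tau|\mathcal T|)+O(V).$$
Substituting the bound on $\Pi$ proves (A.8). ∎

*Proof of Theorem 3.* Fix $a$. Put $d_t=y_t(a)-\bar y_t$ when $a$ is in the pool, and $d_t=\theta_a-\bar y_t$ otherwise. By Lemmas 1 and 3, it suffices to show that $\mathbb E\sum_td_t\le O(LV)$.

We bound $\mathbb E_\tau\sum_{\mathcal T}d_t$ for each block. If $a$ has been dropped, let $j$ be the epoch in which this happened. Which of the following cases applies is known at the start of the block.

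- *The action is in the pool.* The bound is $O(V)$, with an additional $g_j\tau/5$ in stage $j$. This follows from Lemma 4, from (A.7), or from the EXP3 bound in stage 0.
- *The action is outside the pool in epoch $k>j$.* We have $\theta_a<b_j-3g_j/4$. Lemma 4 and (A.2) give the bound $O(V)-(g_j/2)\mathbb E_\tau|\mathcal T|$.
- *The action is outside the pool in stage $k>j$.* By (A.2), $\theta_a-b_k+2g_k\le-g_j/2$. So (A.8) gives the bound $O(V)-(g_j/2)\mathbb E_\tau|\mathcal T|+2h_k\tau$.

The $O(V)$ terms total $O(LV)$. The other terms arise only if $a$ is dropped. In that case, suppose $a$ is outside the pool in rounds $\tau'+1,\dots,\tau''$. Every stage $k\ge j$ that is reached has $\tau\le\tau''$. The other terms therefore total at most the expectation of
$$-\frac{g_j}2(\tau''-\tau')+\Big(\frac{g_j}5+2\sum_{k>j}h_k\Big)\tau''\le\frac{g_j\tau'}2.$$

The first $\tau'$ rounds make up epochs $1,\dots,j$. Thus $g_j\tau'$ is at most the sum, over all epochs $k$, of $g_{k-1}$ times the length of epoch $k$. By Lemma 4, this sum has expectation $O(LV)$. Since $LV=\sqrt{KT}\log^{3/2}T$, the theorem follows. ∎

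*Proof of Corollary 2.* The adversary does not see future rewards, so rewards after round $\tau$ may be drawn afresh. The pseudo-regret against an optimal action is then at least $-\tau+\mathbb E\sum_{t>\tau}\Delta_{A_t}\ge\bar R_T-2\tau$. Apply Theorem 3. ∎

### A.3 Theorem 2 and Corollary 1

Consider the first $2|\mathcal A_k|n_k$ pool draws of epoch $k$, adding fictitious draws if the epoch ends sooner. Each action's count is binomial with mean $2n_k$. It lies outside $[n_k,3n_k]$ with probability at most $2e^{-n_k/6}\le2T^{-4}$. So with probability at least $1-1/T$, no play count ever causes an alarm. We work on this event and on the event of Theorem 1.

Fix a suboptimal action $a$ with $\Delta_a\ge C_0\varepsilon$. Let $j\ge1$ be the smallest index with $2g_j\le\Delta_a$. Then $g_j>\Delta_a/20$, and so $\varepsilon\le h_{j+1}/16$.

By Theorem 1, no test of $i$-regularity with $i\le j+1$ ever fails. Hence there is no alarm in epochs $1,\dots,j+2$ or in stage $j+1$. Every stage that is reached has index at least $j+1$, and its pool is contained in $\mathcal A_{j+1}$.

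In each closed epoch $i\le j$, all estimates are accurate to $h_i/2$, so no optimal action is dropped. If epoch $j$ closes with $a$ in the pool, then
$$m_j(a)\le b_j-2g_j+h_j<b_j-g_j,$$
and $a$ is dropped. Thus $a$ is drawn from the pool only in epochs $1,\dots,j$, at most $4n_j$ times. By Lemma 1, its monitor adds $O(L/g_j^2)$ plays. This proves Theorem 2.

The first bound of Corollary 1 follows, since the failure event contributes at most $2$. For the second bound, split the actions at gap $\max(C_0\varepsilon,\sqrt{KL/T})$. ∎

### A.4 Theorem 4

Fix $\beta\in(0,1/4)$, and put $s=\lfloor\varepsilon\beta^2T\rfloor$ and $s'=\lfloor\beta T\rfloor$. Run Tsallis-INF on the fixed table
$$y_t=(1,\tfrac12)\ \text{ for }t\le s,\qquad y_t=(1,1)\ \text{ for }s<t\le s',\qquad y_t=(0,\tfrac12)\ \text{ for }t>s'.$$
We show that the resulting observations usually satisfy (2.1).

Let $\Lambda_t=\hat L_t(2)-\hat L_t(1)$. Through round $s'$, it is nonnegative and nondecreasing. Action 1 then has probability at least $1/2$, so $\hat L_{t-1}(1)-\lambda_t\le\sqrt{2t}$. This gives
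$$\frac{t}{(\Lambda_{t-1}+\sqrt{2t})^2}\le p_t(2)\le\frac t{\Lambda_{t-1}^2}.$$

**First phase.** On an infinite uncontaminated run, $\Lambda$ changes only when action 2 is played. The lower bound on $p_t(2)$ shows that action 2 is almost surely played infinitely often. Hence $N_2(s)\to\infty$ in probability.

Fix $\gamma\in(0,1/8]$. For $s/2<t\le s$, while $\Lambda_{t-1}\le\gamma s$, the increment of $\Lambda$ has conditional mean $1/2$ and variance at most $(\gamma s+\sqrt{2s})^2/(2s)$. If $\Lambda_s\le\gamma s$, the centered increments over these rounds sum to at most $-s/8$. Chebyshev's inequality for the stopped martingale gives
$$\mathbb P(\Lambda_s\le\gamma s)\le16\gamma^2+o(1).$$

**Second phase.** Both losses are zero, so $\Lambda$ is constant. Given $\Lambda_s>\gamma s$, the expected number of plays of action 2 in this phase is at most $T^2/(\gamma s)^2$, which is bounded in $T$. Since $\gamma$ is arbitrary, this number is bounded in probability. With probability $1-o(1)$, it is at most $\varepsilon N_2(s)$, and action 1 has at least $\beta T/2$ uncontaminated plays by round $s'$.

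**Third phase.** Let $N$ count the plays of action 1 after round $s'$. The pseudo-regret against action 2 is at least $(\mathbb EN-s)/2$, so $\mathbb EN\le s+O(\sqrt T)$. Markov's inequality gives $\mathbb P(N>\varepsilon\beta T/2)\le2\beta+o(1)$.

With probability at least $1-2\beta-o(1)$, therefore, (2.1) holds throughout and $N_2(T)\ge(1-2\beta)T$. The adversary follows the table, and stops contaminating for good if (2.1) is about to fail. Letting $\beta\to0$ proves the theorem. ∎

## B Relationship of $\varepsilon$ and the Gaps

We prove Theorem 5. Choose $0<\gamma<e<\varepsilon$ with $4e-\gamma>\Delta$.

Consider three independent i.i.d. Bernoulli($e$) sequences. Let $\mathcal E$ be the event that all their prefix averages are at most $(e+\varepsilon)/2$. A random walk with negative drift stays nonpositive forever with positive probability, so $p=\mathbb P(\mathcal E)>0$. Put $\delta=p(\varepsilon-e)/64$ and $n=\lfloor\gamma pT/8\rfloor$. The true means are
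$$\mu=\big(\tfrac12+\delta,\ \tfrac12-2e,\ \tfrac12-4e+\gamma\big).$$
The adversary shows Bernoulli rewards with means
$$\big(\tfrac12-e+\delta,\ \tfrac12-e,\ \tfrac12-3e+\gamma\big)\ \text{ for }t\le n,\qquad\big(0,\ \tfrac12-3e,\ \tfrac12-3e+\gamma\big)\ \text{ for }t>n.$$

Except for action 1 after round $n$, each mean is shifted by exactly $e$. The adversary produces this shift by randomly flipping rewards in one direction. Each such play is then contaminated with conditional probability $e$. We identify these contamination indicators with initial segments of the three sequences above.

Let $\tau$ be the first round in which this scheme would violate (2.1), with $\tau=T$ if there is none. The actual adversary stops contaminating just before a violation. Compare it with the adversarial environment that follows the scheme through round $\tau$ and gives all actions zero reward afterwards. The count $N_3(\tau)$ has the same law in both.

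Suppose that $\mathbb EN_3(\tau)=o(T)$ along a subsequence. We apply the no-regret guarantee three times.

1. **Against action 1.** Use the environment with all rewards set to zero after round $\min(n,\tau)$. Until then, each play of another action costs at least $\delta$. Hence $\mathbb P(\tau>n,\ N_1(n)<n/2)=o(1)$.

2. **Against action 3.** The pseudo-regret is at least $-n+\gamma(\mathbb E\tau-n-\mathbb EN_3(\tau))$. Thus $\mathbb E\tau\le2n/\gamma+o(T)$, and $\mathbb P(\tau=T)\le p/4+o(1)$.

3. **Against action 2.** On $\mathcal E$ we have $\tau>n$, and only action 1 can cause a violation. A violation requires at least $(\varepsilon-e)N_1(n)/2$ plays of action 1 after round $n$. By the first two steps, for large $T$ there are at least $(\varepsilon-e)n/4$ such plays by round $\tau$ with probability at least $p/2$. Each costs at least $1/4$ against action 2. The pseudo-regret is therefore at least
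$$-\delta n+\frac{p(\varepsilon-e)n}{32}-\gamma\,\mathbb EN_3(\tau)=\delta n-o(T).$$

The last quantity is linear in $T$, which contradicts $R_T^{\rm adv}=o(T)$. Hence $\liminf_T\mathbb EN_3(T)/T>0$. ∎
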